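# Resistance to Timing Attacks by Rounding Tails: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben Dov, David, Naor and Tzalik proved that every pure differentially private mechanism with a countable range can be made *time oblivious*, at an arbitrarily small cost in privacy and in total variation distance. This means that it stays private when the number of random bits it reads is revealed along with its output.

We give a shorter proof. (1) Rounding tail probabilities, rather than individual probabilities, turns the construction into a one-line stopping rule, and one two-sided inequality gives its termination, privacy and accuracy. When the privacy parameter is positive, it need not increase. (2) We also include short proofs, by classical arguments, of the same authors' characterization of the discrete distributions that have time oblivious samplers, and of the existence of an optimal such sampler. Throughout, running time means the number of fair random bits read.

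**Keywords and phrases** Differential privacy, timing attacks, random bit model

## 1 Introduction

Differential privacy (DP) [5] limits what the output of a mechanism reveals about any one individual. An observer may also see how long the mechanism ran, and this can expose the noise that was supposed to protect the data. A *time oblivious* mechanism is one for which the output and the running time are private together.

Ben Dov, David, Naor and Tzalik [3] studied this notion, measuring time by the number of random bits read. Their main theorem on privacy [3, Theorem 3.6] says that every pure DP mechanism with a discrete range is close to a time oblivious one. The purpose of this note is to simplify its proof.

### 1.1 A Brief History

Exact sampling from random bits goes back to von Neumann [11] and to Knuth and Yao [7], who represented a sampler as a binary tree. Han and Hoshi [6] read the bits as a real number and located it among cumulative probabilities. Lumbroso [9] gave a compact implementation of the optimal tree for a uniform distribution.

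In differential privacy, concern about timing led Balcer and Vadhan [2] to design mechanisms with strict time bounds, and Awan and Rao [1] to study what the running time of a rejection sampler leaks. After [3], Ratliff and Vadhan [10] gave an efficient transformation that protects the number of instructions a RAM program executes. Their hypothesis differs from that of [3]: the program must already be jointly private in output and time when an upper bound on the dataset size is public. For the general theorem in the random bit model, the proof in [3] is the only earlier one we know.

### 1.2 Existing Techniques

The proof in [3] has four steps.

1. Reserve depth $s+i$ of the tree for the $i$-th output, so that time and output carry the same information.
2. Mix in a small geometric distribution, so that no output is too unlikely to be represented at its depth.
3. Round each probability both up and down, show that the two resulting series have sums on either side of 1, and choose a rounding for every output so that the total is exactly 1. These choices are read from the binary expansion of an infinite sum.
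4. Pass from the resulting numbers of leaves to a tree. This step, implicit in [3], is the converse of Kraft's inequality [8] for infinite codes.

We keep the first two ideas. We also use an observation of Balcer and Vadhan [2, Section 3], made there for finite ranges: mixing with a fixed distribution can absorb small sampling errors without increasing the privacy parameter.

### 1.3 Our Contribution and Technical Overview

We prove the following form of [3, Theorem 3.6]. The original statement is the case $\varepsilon'>\varepsilon$.

▶ **Theorem 3.2.** *Let $\mathcal M$ be an $\varepsilon$-pure DP mechanism with a finite or countably infinite range. For every $\gamma>0$ and every positive $\varepsilon'\ge\varepsilon$, there is a time oblivious $\varepsilon'$-pure DP mechanism $\mathcal M_{obl}$ such that $\|\mathcal M_{obl}(D)-\mathcal M(D)\|_{TV}<\gamma$ for every dataset $D$.*

Let $c_i$ be the probability that the mixture falls beyond the $i$-th output, rounded to $s+i$ binary places. Given random bits $b_1,b_2,\dots$, the mechanism is:

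> Return the $i$-th output for the first $i$ such that $0.b_1b_2\dots b_{s+i}\ge c_i$.

The output probabilities are the differences $c_{i-1}-c_i$. They telescope to 1 whichever way each $c_i$ was rounded, which removes Step 3. The rule is already a sampler, which removes Step 4. Since the roundings need no coordination, each can be found by a finite computation (Remark 3.3).

Rounding cumulative sums and inverse transform sampling are standard devices (see [4, 6]). Our contribution is to use them to eliminate these two steps. The case $\varepsilon'=\varepsilon>0$ comes from the observation of [2], which could also be applied to the construction in [3].

The other principal result of [3] characterizes the distributions that have time oblivious samplers. For completeness, Sections 2.2 and 2.3 prove it and the accompanying optimality statement. These proofs are shorter than those in [3], but their ingredients are known and we claim no novelty for them. The proof of Theorem 3.2 uses only Section 2.1.

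## 2 Time Oblivious Sampling: Thresholds and Characterization

### 2.1 Preliminaries and Notation

A randomized algorithm $\mathcal A$ reads independent fair bits $b_1,b_2,\dots$ in order, is otherwise deterministic, and halts with probability 1. We write $\mathcal O(\mathcal A)$ for its output and $\mathcal T(\mathcal A)$ for the number of bits it reads.

▶ **Definition 2.1** ([3])**.** *A sampler $\mathcal A$ is **time oblivious** if $\mathcal O(\mathcal A)$ and $\mathcal T(\mathcal A)$ are independent.*

In binary notation, let $U=0.b_1b_2\dots$ and $U_n=0.b_1\dots b_n$. We discard the null event that the bits are eventually constant. Then $U$ is uniform on $(0,1)$, and $U_n$ is $U$ rounded down to a multiple of $2^{-n}$.

▶ **Observation 2.2.** *Let $1=c_0\ge c_1\ge\cdots$ tend to $0$, and let $\ell_1\le\ell_2\le\cdots$ be positive integers such that $c_i$ is a multiple of $2^{-\ell_i}$. Let $I$ be the first $i\ge1$ with $U_{\ell_i}\ge c_i$. Then $I$ is finite, testing $i=1,2,\dots$ in turn finds it after exactly $\ell_I$ bits, and*

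$$\mathbb P[I=i]=c_{i-1}-c_i .$$

**Proof.** Since $c_i$ is a multiple of $2^{-\ell_i}$, we have $U_{\ell_i}\ge c_i$ if and only if $U\ge c_i$. So $I=i$ if and only if $c_i\le U<c_{i-1}$, and these intervals cover $(0,1)$. The first $i$ tests read exactly the first $\ell_i$ bits. ◀

### 2.2 Characterizing Time Oblivious Distributions

Necessity in the next theorem is the counting argument of [3]. Sufficiency is rejection sampling [11].

▶ **Theorem 2.3** ([3, Theorem 2.3])**.** *A discrete distribution $\mathcal D=(d_j)$ has a time oblivious sampler if and only if its support is finite and every $d_j$ is rational.*

**Proof.** Given such a sampler, let $m_t$ count the $t$-bit strings on which it halts after exactly $t$ bits. Choose $t$ with $m_t>0$. Conditioned on $\mathcal T=t$, these strings are equally likely, and by independence the output still has distribution $\mathcal D$. Hence

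$$m_t\,d_j\in\mathbb Z\quad\text{for all } j. \tag{1}$$

So every $d_j$ is rational, and at most $m_t$ of them are nonzero.

Conversely, let $q$ be the least common denominator of the $d_j$. Fix a function $f$ on $\{0,\dots,q-1\}$ that takes each value $j$ exactly $qd_j$ times, and an integer $k\ge1$ with $2^k\ge q$. Read $k$-bit integers until one of them, $x$, is less than $q$, and return $f(x)$. With $a=q/2^k$,

$$\mathbb P[\mathcal T=kn,\ \mathcal O=j]=(1-a)^{n-1}a\cdot d_j .$$

Thus the output has distribution $\mathcal D$ and is independent of the time. ◀

### 2.3 Optimal Use of Randomness

Observation 2.2 also gives an optimal sampler, recovering the conclusion of [3, Theorem 2.15] that one exists. Up to rearranging leaves, its tree is the Knuth–Yao tree of a fair $q$-sided die [7, 9], which is also the tree used in [3].

▶ **Theorem 2.4.** *Let $\mathcal D$ have finite support and rational probabilities with least common denominator $q$. Put $c_n=(2^n\bmod q)/2^n$. Every time oblivious sampler for $\mathcal D$ satisfies $\mathbb P[\mathcal T>n]\ge c_n$ for all $n\ge0$, and some time oblivious sampler for $\mathcal D$ attains equality for all $n$.*

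**Proof.** By (1), $q$ divides every $m_t$. Therefore

$$2^n\,\mathbb P[\mathcal T>n]=2^n-\sum_{t\le n}2^{n-t}m_t$$

is a nonnegative integer congruent to $2^n$ modulo $q$. This proves the lower bound.

If $q=1$, no bits are needed. Otherwise $c_0=1$, $c_n\to0$, and

$$2^n(c_{n-1}-c_n)=2\,(2^{n-1}\bmod q)-(2^n\bmod q)\in\{0,q\}.$$

Observation 2.2 with $\ell_n=n$ gives a stopping rule with $\mathbb P[\mathcal T>n]=c_n$. Conditioned on stopping at time $n$, the integer $2^nU_n$ is uniform on the $q$ consecutive integers in $[2^nc_n,\,2^nc_{n-1})$. Return $f(2^nU_n\bmod q)$, with $f$ as above. Its conditional distribution is $\mathcal D$ at every possible stopping time $n$. ◀

## 3 Time Oblivious Differential Privacy Mechanisms

Fix any set of datasets with a symmetric neighboring relation, and let $\varepsilon\ge0$.

▶ **Definition 3.1** ([5, 3])**.** *A mechanism $\mathcal M$ is **$\varepsilon$-pure DP** if*

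$$\mathbb P[\mathcal M(D)\in S]\le e^{\varepsilon}\,\mathbb P[\mathcal M(D')\in S]$$

*for all neighbors $D,D'$ and all sets $S$. It is **time oblivious $\varepsilon$-pure DP** if the same holds with the pair $(\mathcal M(\cdot),\mathcal T(\mathcal M(\cdot)))$ in place of $\mathcal M(\cdot)$.*

For distributions $p,q$ on a countable set, $\|p-q\|_{TV}=\sum_i\max\{p_i-q_i,0\}$. We now prove the main theorem.

▶ **Theorem 3.2.** *Let $\mathcal M$ be an $\varepsilon$-pure DP mechanism with a finite or countably infinite range. For every $\gamma>0$ and every positive $\varepsilon'\ge\varepsilon$, there is a time oblivious $\varepsilon'$-pure DP mechanism $\mathcal M_{obl}$ such that $\|\mathcal M_{obl}(D)-\mathcal M(D)\|_{TV}<\gamma$ for every dataset $D$.*

**Proof.** List the range as $r_1,r_2,\dots$ and put $p_i(D)=\mathbb P[\mathcal M(D)=r_i]$. If the range is finite, continue the list with copies of $r_1$, and set $p_i(D)=0$ at these extra positions.

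Fix a rational $\beta$ with $0<\beta<\min\{\gamma,1\}$. Since $\varepsilon'>0$, we can take an integer $s\ge1$ so large that $\eta=3\cdot2^{-s}$ satisfies

$$\beta+\eta\le e^{\varepsilon'}(\beta-\eta). \tag{2}$$

In particular, $\eta<\beta$. On input $D$, consider the tails

$$H_i=(1-\beta)\sum_{j>i}p_j(D)+\beta\,2^{-i}.$$

Set $c_0=H_0=1$. For $i\ge1$, let $c_i$ be any multiple of $2^{-(s+i)}$ with $|c_i-H_i|\le2^{-(s+i)}$.

We have $H_{i-1}-H_i=(1-\beta)p_i(D)+\beta2^{-i}$, and the rounding errors at $i-1$ and $i$ total at most $\eta2^{-i}$. So $q_i(D):=c_{i-1}-c_i$ satisfies

$$(1-\beta)\,p_i(D)+(\beta-\eta)2^{-i}\ \le\ q_i(D)\ \le\ (1-\beta)\,p_i(D)+(\beta+\eta)2^{-i}. \tag{3}$$

Let $\mathcal M_{obl}(D)$ return $r_I$, where $I$ is the first $i\ge1$ with $U_{s+i}\ge c_i$.

*Termination.* By (3) the $c_i$ decrease, and they tend to $0$ because the $H_i$ do. By Observation 2.2, the mechanism halts with probability 1, reads $s+I$ bits, and has $\mathbb P[I=i]=q_i(D)$.

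*Privacy.* For neighbors $D,D'$, the privacy of $\mathcal M$ together with (2) and (3) gives

$$q_i(D)\le e^{\varepsilon'}\Big[(1-\beta)\,p_i(D')+(\beta-\eta)2^{-i}\Big]\le e^{\varepsilon'}q_i(D').$$

The pair of output and time is $(r_I,\,s+I)$, and neither the list nor $s$ depends on the dataset. Summing over the $i$ with $(r_i,s+i)\in S$ gives the inequality of Definition 3.1.

*Accuracy.* By (3), $p_i(D)-q_i(D)\le\beta\,p_i(D)$. Hence $\|p(D)-q(D)\|_{TV}\le\beta<\gamma$, and applying the map $i\mapsto r_i$ cannot increase this distance. ◀

The rest of this section records two by-products of the proof.

▶ **Remark 3.3.** If $\mathcal M$ is a program whose outputs are strings and the list $(r_i)$ is computable, then $\mathcal M_{obl}$ can be taken to be a program too. To find $c_i$, run $\mathcal M(D)$ for $n$ steps on every $n$-bit string, and increase $n$ until at most a $2^{-(s+i+1)}$ fraction of the runs are unfinished. The fraction that finish with an output outside $\{r_1,\dots,r_i\}$ is then within $2^{-(s+i+1)}$ of $\sum_{j>i}p_j(D)$. Substitute it into $H_i$ and round to a nearest multiple of $2^{-(s+i)}$. This computation may be slow, but it is finite and reads no random bits.

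As in [3], the mechanism spends $s+i$ bits to return $r_i$. Mixing with a heavier tail makes the dependence on $i$ logarithmic.

▶ **Proposition 3.4.** *In Theorem 3.2, suppose that $\gamma,\varepsilon'\le1$ and that the range is infinite and listed without repetition as $r_1,r_2,\dots$. Then $\mathcal M_{obl}$ can be chosen so that, whenever it returns $r_i$, it has read $2\log_2 i+\log_2\frac1{\gamma\varepsilon'}+O(1)$ bits. The implied constant is absolute.*

**Proof.** Condition (2) is equivalent to $\eta\le\beta\tanh(\varepsilon'/2)$. Take $\beta\in[\gamma/2,\gamma)$ and the least valid $s$, so that $s=\log_2\frac1{\gamma\varepsilon'}+O(1)$.

Replace $\beta2^{-i}$ by $\beta/(i+1)$ in $H_i$, and replace the precision $s+i$ by $\ell_i=s+\lceil2\log_2(i+2)\rceil$. Put $w_i=\frac1{i(i+1)}$. Then $H_{i-1}-H_i=(1-\beta)p_i(D)+\beta w_i$, and the two rounding errors total at most

$$2^{-s}\left(\frac1{(i+1)^2}+\frac1{(i+2)^2}\right)\le\eta\,w_i .$$

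Thus (3) holds with $w_i$ in place of $2^{-i}$. The rest of the proof applies to the pair $(r_I,\ell_I)$. ◀

## 4 Future Work and Open Problems

Like the theorem of [3], our result protects the number of random bits read. The deterministic work of computing the thresholds can be large and can depend on the dataset. Ratliff and Vadhan [10] account for all of the work, under the hypothesis described in Section 1.1. It would be useful to know how much of their guarantee a threshold rule can provide.

▶ **Question 1.** *For which mechanisms can the thresholds $c_i$ be computed efficiently, and in such a way that the output and the total number of instructions are jointly pure DP?*
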